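# Coordinate-Wise Self-Adaptation in the (μ+λ) Evolution Strategy Can Converge to Nonstationary Points of a Smooth Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the stationary point convergence theory of evolutionary pattern search does not extend to classical self-adaptation. We analyze the $(\mu+\lambda)$ evolution strategy with normal mutations, truncation selection, no crossover, and one log-normally self-adapted step length per coordinate. For every dimension $n\ge2$ and all positive learning rates, we construct an infinitely differentiable function with compact level sets whose only stationary points are global minimizers. For every $\mu\ge2$ and $\lambda\ge1$, and from every initial population that contains no minimizer, the algorithm converges with positive probability to a nonstationary point. For suitable initial populations this probability is arbitrarily close to one. In contrast, with a single self-adapted step length per individual and sufficiently many offspring, we prove almost sure weak stationary point convergence for every continuously differentiable function with compact level sets.

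## 1 Introduction

This paper concerns self-adaptive evolutionary algorithms (EAs) for the problem

$$\min f(x)\quad\text{subject to }x\in\mathbf R^n,\tag{1}$$

where $f$ is smooth and has compact level sets. In classical evolution strategies (ESs) and evolutionary programming (EP), each individual carries $n$ step lengths, which are mutated and inherited along with its position [3, 19]. No explicit rule controls these step lengths. Selection is expected to keep them at a useful scale.

Hart [11] introduced evolutionary pattern search algorithms (EPSAs), which replace this mechanism with one explicitly controlled step length and a finite set of mutation offsets. He proved that for continuously differentiable $f$ the best points $x_t^*$ satisfy

$$P\Big(\liminf_{t\to\infty}\|\nabla f(x_t^*)\|=0\Big)=1,\tag{2}$$

and he presented this result as support for adaptive EAs in general. To our knowledge, it has remained open whether the classical elitist self-adaptive algorithms themselves satisfy (2).

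Our main result is that the $(\mu+\lambda)$-ES without crossover does not. For any $n\ge2$ and any positive learning rates we construct a $C^\infty$ function on which, for all $\mu\ge2$ and $\lambda\ge1$,

$$P\big(x_t^*\text{ converges to a point }\bar x\text{ with }\nabla f(\bar x)\ne0\big)>0$$

unless the initial population contains a global minimizer. The function has no saddle points and no other local minima, so the best value found by an EPSA converges almost surely to the global minimum.

Our second result locates the cause. If the step lengths of an individual are constrained to be equal and $\lambda$ is large, then (2) holds, with no lattice and no sufficient decrease condition. Thus for $\mu\ge2$ and large $\lambda$, the guarantee survives self-adaptation of the scale of the mutation, but is lost with any positive rate of self-adaptation of its shape.

Section 2 defines the algorithm and reviews earlier work. Section 3 constructs the function and proves the main result, and Section 4 treats a single step length. Section 5 discusses the scope of these results.

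## 2 Background

All norms are Euclidean, $\Phi$ is the standard normal distribution function, and $x_t^*$ is a best point of the population in generation $t$.

### 2.1 Evolutionary Pattern Search

Hart's analysis builds on Torczon's theory of pattern search [20]. It asks little of selection: the best point must be retained, and it must be chosen as a parent with probability bounded away from zero. The essential restrictions concern mutation. Offsets come from a fixed positive basis, and the common step length is reduced only after every offset from the best point has failed. The algorithm below satisfies both conditions on selection, but has neither restriction on mutation.

### 2.2 Self-Adaptive Evolutionary Algorithms

An *individual* is a pair $(x,s)\in\mathbf R^n\times\mathbf R^n$, where $e^{s_i}$ is the step length in coordinate $i$. Figure 1 defines the algorithm. Parents are either drawn independently and uniformly, as in an ES, or every member is used exactly $\lambda/\mu$ times, as in EP. Our results hold for both rules. The usual learning rates are $\tau=(2\sqrt n)^{-1/2}$ and $\tau'=(2n)^{-1/2}$ [3].

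```
Given a population of μ individuals
Repeat t = 0, 1, ...
  Choose λ parents
  For each parent (x, s)
    Draw independent standard normals N_0, ..., N_n, Z_1, ..., Z_n
    For i = 1 : n
      G_i  = τ' N_0 + τ N_i
      s'_i = s_i + G_i
      x'_i = x_i + exp(s'_i) Z_i
  Keep the μ best of the μ members and the λ offspring (x', s')
```

Figure 1: **The self-adaptive $(\mu+\lambda)$-ES**

The stationary point guarantees that we know for ESs on general nonconvex functions use explicit step length control. Diouane, Gratton and Vicente [6] add a sufficient decrease condition. Glasmachers [8] and He [13] analyze the $(1+1)$-ES with a success rule. Gissler [7] proves local linear convergence for a non-elitist ES with one explicitly updated step length. Rigorous analyses of self-adaptation have concerned special functions, such as the sphere [2], linear functions [10], and separable unimodal functions with discretized mutations [12].

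Two negative results are close to ours. Rudolph [18] proves that an elitist ES with a success-based rule can remain forever near a local minimizer, which is a stationary point. Liang, Yao and Newton [15] observe that log-normal self-adaptation can make some step lengths so small that the search stagnates, and they analyze how this comes about. We know of no earlier proof that this loss can be permanent on a smooth function. The distinction matters because, in the absence of selection, each $s_i$ is a recurrent random walk and always recovers. The idea that selection can favor cautious mutation appears in Glickman and Sycara [9].

Huang and Zhang [14] prove nonconvergence of probabilistic direct search for certain parameter values. Our example is in the tradition of those of McKinnon [16] for the Nelder–Mead method, Dai [5] for BFGS, and Audet [1] for pattern search. Unlike those examples, it must control a random population whose mutations have unbounded support.

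## 3 One Step Length per Coordinate

### 3.1 Overview

An offspring survives if it beats the *worst* member. When its parent is better than that member, a short step is therefore safer than a long one. Ordinarily one expects this bias to be offset, because a successful long step creates an individual that lives long and has many offspring. If only the newest member is able to reproduce, that compensation disappears.

We use the coordinate $x_2$ to create this situation, while $x_1$ carries the gradient. Along the $x_2$ axis we place narrow wells, called *stones*, at growing distances and with rapidly growing widths. Almost every surviving offspring is then a jump by the newest member to the next stone. The stones have equal depth, so survival is decided by $x_1$, and the bias acts on $s_1$.

The widths cannot grow forever. After each row of stones we therefore place a *comb* of very fine wells, in which the population again becomes unlikely to produce a survivor. A comb and a row of stones form a *stage*. The features of stage $k$ have size $\exp(-k^{1+o(1)})$, while the accumulated bias gives $s_1\le-k^{1.008}$. This leaves room for wells that are shallow enough to be smooth and deep enough to dominate all changes in $x_1$.

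### 3.2 Definitions

Throughout Section 3 we assume $n\ge2$, $\mu\ge2$ and $\tau,\tau'>0$. Let $v=\tau^2+\tau'^2$ and $\rho=\tau'^2/v\in(0,1)$. We write $y=x_2$ and $\sigma=e^{s_2}$.

The stage index $k$ is always large. The positive constants $c,C$ may depend on all fixed parameters, but not on $k$. A quantity is *negligible* if it is $O(k^{-N})$ for every $N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

**The Scales.** For stage $k$ let

$$\ell=\log k,\quad A=\ell^{2/3},\quad L=\lfloor k^{1/100}\rfloor,\quad R=2^{-k},$$

$$c_k=-2R,\quad V_k=e^{-k\ell^3},\quad \eta_k=\exp(-k^{1.006}).$$

Note that $e^{-cA^2}$ is negligible, that $e^A=k^{o(1)}$, and that every power of $\ell$ is $o(L)$. For $1\le j\le L+1$ let

$$\Delta_j=Re^{-(L+1-j)A},\qquad W_j=\frac{V_{k+1}}R\,e^{-(L+1-j)A^2/v},$$

and let $\Delta_0=\Delta_1e^{-\ell^2}$ and $W_0=W_1e^{-\ell^4/v}$. Finally, let

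$$r=\Delta_0e^{-L^2},\qquad D=\frac{V_k}{2r},\qquad d=De^{-L^3},\qquad p=\frac r{\lceil e^{k\ell^4}\rceil}.$$

These definitions give

$$\ell^3\le\log\frac{V_k}{V_{k+1}}\le2\ell^3,\qquad L^2\le\log\frac Rr\le2L^2,\qquad\log\frac{W_0}d=L^3-O(L^2).\tag{3}$$

**The Wells.** *Comb* $k$ consists of those *cells* $[c_k+ip,\,c_k+(i+1)p]$, $i\in\mathbf Z$, that lie within $\Delta_0/2$ of $c_k$. The cells within $r$ of $c_k$ form the *box*. The *label* $\xi\in[0,1]$ of a point in a cell is its distance from the center of the cell, divided by $p/2$. The *tooth* of a cell is the set $\{\xi\le D\}$ for a box cell, and $\{\xi\le d\}$ for any other cell. The box teeth have total length $V_k$.

For $0\le j\le L$, *stone* $j$ is the interval with center $c_k+\Delta_j$ and length $W_j\Delta_j$. The teeth and stones are the *wells* of stage $k$, and they lie within $R/10$ of $c_k$. The *level* of a point is $\eta_k(2+\xi^2)$ on a tooth and $\eta_k$ on a stone.

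**The Objective Function.** Let $b$ be an even $C^\infty$ function with $b(0)=0$, $b'>0$ on $(0,\infty)$, $b(y)\to\infty$ as $y\to\infty$, and

$$b(y)=\exp\big(-|\log|y||^{1.003}\big)\quad\text{for }0<|y|\le1/2.$$

For each well take a smooth cutoff function that equals one on the well and falls to zero across a *collar* of width $p^3$ on either side, using a fixed rescaled profile. Let $w_k$ be the sum, over the wells of stage $k$, of the cutoff multiplied by ($b$ minus the level). The formula for the level is also used on the collars.

Let $\chi:\mathbf R\to[0,1]$ be smooth, zero on $[-\frac12,\frac12]$ and one outside $(-1,1)$. Let $\psi$ be even, smooth, unbounded and zero on $[-1,1]$, with $\psi'>0$ on $(1,\infty)$. For a large $k_0$ define

$$f(x)=x_1^2+b(x_2)-\sum_{k\ge k_0}\chi(kx_1)\,w_k(x_2)+\sum_{i=3}^n\psi(x_i).\tag{4}$$

The *far set* $F_k$ is the union of $\{b\le4\eta_k\}$ and all wells of later stages. It lies at distance at least $R/2$ from the wells of stage $k$. Its main part consists of the box teeth of comb $k+1$. These are centered at $c_k+\Delta_{L+1}$ and have total length $W_{L+1}\Delta_{L+1}$, so in estimates we treat them as stone $L+1$. The remainder of $F_k$ has length at most $e^{-\ell^2}V_{k+1}$. This follows from (3) and the fact that $b(y)\le4\eta_k$ implies $|y|\le\exp(-k^{1.002})$.

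**The Ideal Process.** We compare the ES with a process in which one individual is born at a time. A *trial* chooses a member uniformly and mutates it. Its *outcome* records the parent and the offspring, and the *weight* of a set of outcomes is its probability.

In a *smoothed* trial, a parent that lies in a comb is treated as lying at the center of its cell. An offspring that lands in comb $k$ or $k+1$ is redistributed uniformly over its cell, so its label is uniform and independent of everything else. A normal density with standard deviation $\sigma'$ has total variation $O(1/\sigma')$. Hence smoothing changes the law of a trial by $O(p/\sigma_{\min})$ in total variation, where $\sigma_{\min}$ is the least $\sigma$ in the population.

The ideal process ranks individuals by level, and it ranks individuals on stones among themselves by $x_1$. Lower values are better. In stage $k$ an outcome is *admissible* if the offspring lies in $F_k$, or if it lies in a well of stage $k$ and outranks the worst member.

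A *birth* is a smoothed trial conditioned on a set of *intended* outcomes, and the newborn replaces the worst member. Figure 2 lists the intended outcomes, all of which are admissible. Here $\theta$ is the largest label in the population.

| Phase | Duration | Intended outcomes |
|---|---|---|
| Contraction | while $\theta>de^{\ell^2}$ | offspring on a box tooth with label below $\theta$ |
| Release | while $d<\theta\le de^{\ell^2}$ | offspring on any tooth of comb $k$ with label below $\theta$ |
| Waiting | until a birth on stone $0$ | as for release, and also offspring on stone $0$ |
| Climbing | $L$ births | offspring of the newest member that lie on the next stone and outrank the worst member |
| Entry | $\mu$ births | offspring on a box tooth of comb $k+1$, from a parent on stone $L$ at the first birth and from a parent in that box afterwards |

Figure 2: **The phases of stage $k$**

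The *coarse history* is the whole past of the ideal process, except for the values of the labels in the current comb. The labels are *fresh on* $[0,h]$ if they are independent, uniform on $[0,h]$, and independent of the coarse history. Stage $k$ *starts properly* if all members lie on its box teeth, all have $|s_2-\log R|\le\ell$, and the labels are fresh on $[0,D]$.

A population is *regular* if:

1. every member has $-k\ell^2\le s_2\le0$;
2. the intended outcomes have weight at least $e^{-2k\ell^3}$;
3. the weight of the other admissible outcomes is negligible relative to the intended weight.

Under the first condition smoothing changes weights by at most $e^{-k\ell^4/2}$. We may therefore use either kind of trial to check the other two.

### 3.3 Convergence Analysis

We say that the ES *converges prematurely* if the positions of all members converge to one point $\bar x$ with $\nabla f(\bar x)\ne0$.

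**Theorem 1** *Let $n\ge2$ and $\tau,\tau'>0$. The function (4) is infinitely differentiable, has compact level sets, and has no stationary points other than its global minimizers. For every $\mu\ge2$ and $\lambda\ge1$, the algorithm in Figure 1 has the following properties.*

*(a) For every $\epsilon>0$ there is a nonempty open set of initial populations from which it converges prematurely with probability at least $1-\epsilon$.*

*(b) From every initial population that contains no global minimizer, it converges prematurely with positive probability.*

The algorithm commutes with translations and with rescalings of the coordinates, and the open set in (a) contains populations of identical individuals. Consequently, if the ES starts from $\mu$ copies of *any* given individual, it fails with probability at least $1-\epsilon$ on some translated and rescaled copy of $f$.

### 3.4 Proof of Theorem 1

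Lemma 1 establishes the properties of $f$, and Lemma 2 describes long jumps. Lemmas 3, 4 and 5 follow the ideal process through one stage. Lemma 6 shows that $s_1$ collapses, and Proposition 1 transfers these results to the ES.

**Lemma 1** *For large $k_0$, the function $f$ has the properties stated in Theorem 1.*

**Proof.** On the support of $w_k$ we have $\exp(-k^{1.003})\le b\le\exp(-(k/2)^{1.003})$. Thus $0\le w_k\le b-\eta_k$ there, and

$$|w_k^{(i)}|\le C_i\,p^{-3i}\exp\big(-(k/2)^{1.003}\big).$$

Since $\log(1/p)=O(k\ell^4)$, the series in (4) converges uniformly with all of its derivatives. Also $f\ge0$ and $f(x)\to\infty$ as $\|x\|\to\infty$.

The $w_k$ have disjoint supports. Where $\chi'(kx_1)\ne0$ we have $|2x_1|\ge1/k>k|\chi'|w_k$. Hence $\partial f/\partial x_1$ vanishes only if $x_1=0$. There the series has zero gradient, so a stationary point has $x_2=0$ and $|x_i|\le1$ for $i\ge3$. At such a point $f=0$. ■

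Let $\kappa$ be the density of $G_2+\log|Z_2|$, which is bounded. At distance $\Delta$ from the parent, the density of the offspring's $y$ is $\kappa(\log\Delta-s_2)/(2\Delta)$. This is a mixture of centered normal densities, so it decreases with $\Delta$ and is at most $C/\sigma$.

**Lemma 2** *(a) As $X\to\infty$, $\log\kappa(X)=-(1+o(1))X^2/(2v)$. For large $X$ and all $t\ge0$,*

$$\kappa(X+t)\le\kappa(X)\,e^{-Xt/(3v)}.$$

*(b) Suppose that an offspring lands at distance $\Delta$, and that $X=\log\Delta-s_2\ge A/2$. Conditionally on this, w.o.p. $-A/20\le\log\Delta-s_2'\le\log X$.*

**Proof.** We have $\kappa(X)=(2\pi v)^{-1/2}E\exp(-(X-\log|Z_2|)^2/(2v))$. Restricting to $1\le|Z_2|\le2$ gives the lower bound in (a), and splitting at $|Z_2|=X^2$ gives the upper bound. As a convolution of log-concave densities, $\kappa$ is log-concave. Beyond $X$, the slope of $\log\kappa$ is therefore at most $(\log\kappa(X)-\log\kappa(0))/X\le-X/(3v)$.

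In (b), the variable $w=\log\Delta-s_2'=\log|Z_2|$ has conditional density proportional to

$$\exp\big(Xw/v-w^2/(2v)+w-e^{2w}/2\big).$$

The integral of this expression is at least $c$ over $[0,1]$. It is at most $e^{-XA/(20v)}$ over $w<-A/20$, and at most $e^{-X^2/4}$ over $w>\log X$. ■

We call $X_j=\log\Delta_j-s_2$ the *lag* of a member to stone $j$. Let $q_j$ be the probability that an offspring of this member lands on stone $j$. If the member is at distance at least $\Delta_j/2$ from the stone, then $q_j\le CW_j$. If all distances to the stone lie in $[\Delta_j/2,2\Delta_j]$ and $X_j\ge A/2$, then

$$cW_j\,\kappa(X_j+1)\le q_j\le CW_j\,\kappa(X_j-1).\tag{5}$$

For a member in a well of stage $k$, the upper bounds with $j=L+1$ cover all of $F_k$.

For $j>i$ let $t=\log(\Delta_j/\Delta_i)$. When (5) applies to both stones, Lemma 2 gives $q_j/q_i\le C(W_j/W_i)e^{-X_i(t-2)/(3v)}$. Also $W_j/W_0\le e^{\ell^2t/v}$ when $i=0$, and $W_j/W_1=e^{At/v}$ when $i=1$. Thus

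$$\sum_{j>i}q_j/q_i\ \text{ is negligible if }i=0,\ X_0\ge L/2,\ \text{ or if }i=1,\ X_1\ge\ell^2/2.\tag{6}$$

**Lemma 3** *Suppose that stage $k$ starts properly. With probability $1-O(k^{-2})$, contraction and release take $O(L^3)$ births, their populations are regular, and at their end every member satisfies*

$$|y-c_k|\le\Delta_0e^{-L^2/2},\qquad L^2/2\le X_0\le CL^4.$$

*The labels are then fresh on $[0,d]$.*

**Proof.** *Labels.* Suppose that the labels are fresh. The worst member is then uniformly distributed, independently of $\theta$ and of the coarse history. Given $\theta$, the labels after a contraction birth are fresh on $[0,\theta]$. Hence after $m$ births, $\log(D/\theta)$ is a sum of $m+1$ independent exponential variables with mean $1/\mu\le1/2$. W.o.p. we have $\theta\ge De^{-m-\ell^2}$ throughout, and contraction takes between $L^3/2$ and $2\mu L^3$ births.

*Step lengths.* Let $\varphi$ be the probability that an offspring of a given member lands in the box, and let $r'=r\sqrt{2/\pi}$. Given the offspring's step length $\sigma'$, this probability lies between $(r'/\sigma')e^{-2r^2/\sigma'^2}$ and $r'/\sigma'$. Thus $\sigma\varphi/r'\to Ee^{-G_2}=e^{v/2}$ as $\sigma/r\to\infty$. When $\sigma/r$ is bounded, $\varphi\ge c$, because any step of length at most $r$ towards $c_k$ stays in the box. Therefore

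$$r'/\varphi\le e^{-v/4}\sigma+Cr.\tag{7}$$

Let a bar denote the population average. Every member satisfies $E[\sigma';\text{ offspring in the box}]\le r'$. By convexity and (7), the newborn satisfies

$$E\sigma'\le r'/\bar\varphi\le e^{-v/4}\bar\sigma+Cr.$$

The removed member is uniform, so after $m$ births $E\bar\sigma\le kRe^{-\alpha m}+Cr$, where $\alpha=(1-e^{-v/4})/\mu$. By Markov's inequality and (7), with probability $1-O(k^{-2})$ we have throughout the phase

$$\max\sigma\le k^5(Re^{-\alpha m}+r),\qquad\bar\varphi\ge\frac{c\,r\,k^{-5}}{Re^{-\alpha m}+r}.\tag{8}$$

In particular $\bar\varphi\ge e^{-3L^2}$. Hence w.o.p. every birth has $|G_2|\le CL$, and $X_0\le CL^4$ for every member.

*Regularity.* The intended weight is

$$\theta\bar\varphi\ge(V_k/R)\,e^{-m-2\ell^2}.$$

The teeth outside the box have weight at most $d\le(V_k/R)e^{2L^2-L^3}$, which is relatively negligible for $m\le L^3/2$. For larger $m$ the same conclusion follows from $\bar\varphi\ge ck^{-5}$ and $\theta>de^{\ell^2}$.

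We claim that each stone, and $F_k$, has weight at most $C(V_{k+1}/R)e^{\ell^2-m}$. By (3), their total is then relatively negligible. Let $\delta_j=\log(R/\Delta_j)$, so that $W_j\le(V_{k+1}/R)e^{-A\delta_j/v}$. If $m\le\ell^2$ or $\delta_j\ge\alpha m/2$, the claim follows from $q_j\le CW_j$. Otherwise (8) gives $X_j\ge\min(\alpha m/2,L^2)-6\ell$. Since $\ell^2<m\le2\mu L^3$, we then have $\kappa(X_j-1)\le e^{-m}$, and the claim follows from (5).

*Release.* This phase begins with $\sigma\le2k^5r$. Each newborn has label at most $\theta/2$ with probability at least $1/2$. Each block of $\mu$ births therefore halves $\theta$, or ends the phase, with probability at least $2^{-\mu}$. So w.o.p. there are at most $\ell^3$ births.

In any cell of the comb, an offspring is intended with probability between $d$ and $de^{\ell^2}$. As long as a trial stays in the comb with probability at least $1/2$, conditioning thus increases the density of $(G_2,Z_2)$ by at most $2e^{\ell^2}$. By induction, w.o.p. $|G_2|,|Z_2|\le C\ell$ at each birth, and both $\sigma$ and $|y-c_k|$ remain below $re^{C\ell^4}$. This gives the stated bounds. The intended weight is at least $d/2$, while by (5) the stones and $F_k$ have weight at most $(V_k/R)e^{-cL^4}$. The populations are therefore regular.

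Finally, a label below $d$ has so far affected the process only through the fact that it is below $d$. Hence the final labels are fresh on $[0,d]$. ■

During the waiting phase $s_2$ is not under selection, and it might wander so low that stone $0$ is not found in time. The next lemma shows that the probability of this is summable over the stages.

**Lemma 4** *Given the conclusions of Lemma 3, the following hold with probability $1-O(k^{-1.03})$. The waiting phase takes at most $2\mu k$ births, and its populations are regular. Every member in the comb has $|y-c_k|\le\Delta_0/4$ and $X_0\ge L/2$. The individual born on stone $0$ has $|s_2-\log\Delta_0|\le3\ell$.*

**Proof.** While the stated bounds on $y$ and $X_0$ hold, a trial stays in the comb w.o.p. Up to a negligible error, a birth on a tooth is then an unconditioned trial with an independent label. As in Lemma 3, the removed member is uniform, and $T=\log(d/\theta)$ grows by independent exponential variables with mean $1/\mu$. This is Moran's neutral model [17]. We run it for $2\mu k$ births and regard the waiting phase as this model, stopped at the first birth on stone $0$. W.o.p. all of its births have $|G_2|,|Z_2|\le\ell$, and $T\le Ck$ throughout.

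Call a population *ripe* if some member has $X_0^2\le1.9vT+L^2$. In a ripe population, (3), (5) and Lemma 2 show that stone $0$ has weight at least

$$W_0e^{-X_0^2/(1.9v)}\ge W_0e^{-T-L^2/v}\ge\theta e^{L^3/2}.$$

The teeth have weight at most $\theta$, so w.o.p. the phase ends at the next birth.

In a population that is not ripe every lag exceeds $L$, and one birth reduces the least lag by at most $\ell$. By induction $X_0\ge L/2$ until the phase ends. Each step in the comb is then at most $\ell\Delta_0e^{-L/2}+2p$, which gives the bound on $y$. We also have $X_0\le Ck\ell$. Regularity now follows from (6), and the bound for the individual on stone $0$ follows from Lemma 2(b).

It remains to bound the probability that none of the $2\mu k$ populations is ripe. Put each newborn in the slot of the member it replaces, and trace back the ancestry of the last occupant of the first slot. Each birth belongs to this line independently with probability $1/\mu$. By Chernoff bounds, w.o.p. the line contains more than $k$ births, and $T\ge0.95i-\ell^2$ at its $i$th birth for every $i$.

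The genealogy is independent of the mutations. Along the line, $X_0/\sqrt v$ is therefore a standard Brownian motion $Y$ observed at integer times, with $Y(0)\le CL^4$. If no population is ripe, then

$$Y(i)\ge\big(1.8\,i+L^2/(2v)\big)^{1/2},\qquad i=0,\dots,k.$$

W.o.p. $Y$ varies by at most $\ell$ on each unit interval, so this implies $Y(t)>\sqrt{1.7t}$ on $[0,k]$.

We estimate this square root boundary event (compare Breiman [4]) with the function $H(z,t)=z^{1/4}(z^2-1.6t)$. In the region $z>\sqrt{1.7t}$ we have $H>0$ and

$$H_t+\tfrac12H_{zz}=z^{1/4}\Big(-1.6+\frac{45}{32}+\frac{0.15\,t}{z^2}\Big)<0.$$

By Itô's formula, $H(Y(t),t)$ stopped on leaving the region is a nonnegative supermartingale. At time $k$ it is at least $0.1k^{9/8}$ if the region has not been left. The probability of this is at most

$$10\,Y(0)^{9/4}k^{-9/8}\le CL^9k^{-9/8}\le Ck^{-1.035}.\qquad■$$

**Lemma 5** *Given the conclusions of Lemma 4, w.o.p. the populations in the climbing and entry phases are regular, the individual born on stone $j$ satisfies*

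$$|s_2-\log\Delta_j|\le A/10\qquad(1\le j\le L),\tag{9}$$

*and stage $k+1$ starts properly. The statements about entry also hold if that phase begins with all members on stone $L$ and satisfying (9).*

**Proof.** An offspring on the next stone outranks the worst member if that member is in the comb, or if $Z_1<0$. This requirement changes weights by a factor of at most two, and it preserves statements that hold w.o.p.

Suppose first that the newest member is on stone $0$. Its lag satisfies $|X_1-\ell^2|\le3\ell$, so by (5) the intended weight is at least $W_0e^{\ell^4/(3v)}$. Its jumps beyond stone $1$ are relatively negligible by (6). Its returns to stone $0$ have weight at most $CW_0e^{3\ell}$. The teeth have weight at most $d\le W_0$. By (6), jumps from the comb to stones or to $F_k$ have weight at most $CW_0$. Thus the population is regular.

Now let the newest member be on stone $j$, where $1\le j\le L$, and assume (9) so far. Its lag to stone $j+i$ is within $A/10$ of $iA$. Every older member has lag at least $(i+0.9)A$. Write each weight as $W_j\exp(hA^2/v)$. By (5) and Lemma 2, we have the following bounds for large $k$.

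- The intended outcomes have $h\ge1-1.1^2/2-o(1)>0.39$.
- Jumps by the newest member to stone $j+i$, $i\ge2$, have $h\le i-(1-o(1))(i-0.1)^2/2<0.2$.
- Jumps by older members to stone $j+i$, $i\ge1$, have $h\le i-(1-o(1))(i+0.9)^2/2<0$.
- The teeth and stones $0,\dots,j$ have total weight at most $CW_je^{A/10}$, so $h\le o(1)$.

For $j=L$ we also use that the remainder of $F_k$ has weight at most $Ce^{-\ell^2}W_{L+1}\le W_L$. There are $O(L)$ terms, so the population is regular. Each intended jump has lag in $[A/2,2\ell^2]$, so Lemma 2(b) gives (9) for the newborn. This includes the first entry birth, with $j=L+1$ in (9).

For the later entry births, assume that the members in the new box have $|s_2-\log R|\le\mu A$. The box is much shorter than their step lengths, so the intended weight is at least $cW_{L+1}e^{-\mu A}$. The other admissible outcomes are of three kinds:

- landings on the stones of stage $k$, with weight at most $CW_Le^{A/10}$;
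- jumps from a stone to $F_k$, with weight at most $CW_{L+1}\kappa(0.9A-1)$;
- moves from the new box to the remainder of $F_k$, with weight at most $CW_{L+1}e^{\mu A-\ell^2}$.

Each is relatively negligible. Conditioning on the box multiplies the density of $G_2$ by at most $Ce^{-G_2}$, so $|G_2|\le A$ w.o.p. This maintains the assumed bound through the $\mu-1$ later births. No label in the new comb has yet been compared with another, so these labels are fresh. ■

We now specify how the ideal process starts. Let $\beta=\rho/(1+\rho)$, and define

$$u=s_1-\rho s_2,\qquad u_i=s_i-\beta(s_1+s_2)\quad(i\ge3).$$

Under mutation, $u$ changes by $\gamma=G_1-\rho G_2$. This variable is normal with variance $\nu^2=v(1-\rho^2)>0$, and it is independent of $G_2$. Similarly, the change in $u_i$ is independent of $(G_1,G_2)$.

Fix $a>0$ and a large integer $k_1$. Let $\Omega$ be the nonempty open set of individuals that lie in the interior of stone $L$ of stage $k_1$, satisfy (9) strictly, and satisfy

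$$|x_1-a|<\exp(-k_1^{1.008}),\qquad u<-5k_1^{1.008},\qquad|x_i|<\tfrac14,\ \ u_i<0\quad(i\ge3).$$

The ideal process starts in the entry phase of stage $k_1$, with all members in $\Omega$. We stop it if a conclusion of Lemmas 3–5 fails. This has probability $O(k_1^{-0.03})$, and it ensures that stage $k$ has at most $3\mu k$ births.

**Lemma 6** *With probability $1-O(k_1^{-1})$, in every stage $k\ge k_1$ that is reached, all members satisfy $s_1\le-2k^{1.008}$ and $s_i\le-\beta k^{1.008}$ for $i\ge3$, and all births have $|Z_i|\le\ell$ for $i\ne2$.*

**Proof.** Outside the climbing phase, the intended outcomes depend only on coordinate $2$. There the variables $\gamma$ and $Z_1$ are independent normal variables, independent of the ancestry.

Consider a climbing birth at which all members are on stones. (The earlier climbing births place no condition on $\gamma$ or $Z_1$.) Let $(x,s)$ be the parent, and let $M$ be the largest first coordinate in the population. The offspring outranks the worst member exactly when

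$$Z_1<Be^{-\gamma},\qquad\text{where }B=(M-x_1)\,e^{-s_1-\rho G_2}\ge0.$$

Given the past and $(G_2,Z_2)$, the density of $\gamma$ is thus proportional to $e^{-\gamma^2/(2\nu^2)}\Phi(Be^{-\gamma})$. Integration by parts shows that its mean is

$$-\nu^2\,\frac{E[Be^{-\gamma}\,\Phi'(Be^{-\gamma})]}{E[\Phi(Be^{-\gamma})]},\tag{10}$$

where the expectations use the unconditioned normal law. This mean is never positive, and it is at most $-cB$ when $B\le1$.

We next show that $B$ is often in a useful range. The conditional density of $(\gamma,Z_1)$ is at most twice the normal density. So w.o.p. all climbing births have $|\gamma|\le\rho A/4$ and $|Z_1|\le A$. By (9), births on stones $2,\dots,L$ have $0.8A\le G_2\le1.2A$. Each of them therefore increases $s_1$ by at least $\rho A/2$.

Suppose that the parent $(x,s)$ is on a stone $j\ge\mu$ and was itself born with $Z_1\le-1$. The first coordinate of its own parent then exceeds $x_1$ by an amount between $e^{s_1}$ and $Ae^{s_1}$. The earlier steps of the climb sum to $o(e^{s_1})$, since the step lengths grow geometrically. Because $\mu\ge2$, the population contains another member, and all other members are earlier individuals of this climb. Hence

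$$\tfrac12e^{s_1}\le M-x_1\le2Ae^{s_1},\qquad\text{and so}\qquad e^{-2A}\le B\le1.$$

Each birth has $Z_1\le-1$ with conditional probability at least $\Phi(-1)$. W.o.p. the means (10) in stage $k$ therefore sum to at most $-cLe^{-2A}\le-k^{0.009}$.

For $k>k_1$, call the first individual born in box $k$ the *founder* of stage $k$, and let $U_k$ be its value of $u$. Every member in stage $k$ descends from the founder, and the line to the next founder includes every climbing birth. Thus $U_{k+1}-U_k$ is the sum of the means (10), of at most $L$ centered climbing increments, and of $O(k)$ independent centered normal variables. The centered terms are conditionally sub-Gaussian with a bounded parameter. There are $O(k^2)$ of them before stage $k$, so w.o.p. their sum is at most $k\ell$.

W.o.p. $U_{k_1+1}\le-4(k_1+1)^{1.008}$. Since $k^{0.009}\ge4((k+1)^{1.008}-k^{1.008})$ for large $k$, it follows that

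$$U_k\le-4k^{1.008}+k\ell.$$

W.o.p. each birth in stage $k$ has $|\gamma|\le\ell$ and $|Z_i|\le\ell$ for $i\ne2$. As $s_2\le0$, every member then has $s_1\le u\le U_k+Ck\ell\le-2k^{1.008}$. In stage $k_1$ the same bound follows directly from the definition of $\Omega$.

For $i\ge3$, the variable $u_i$ performs a centered normal random walk along each ancestral line, independently of the ancestry. A member in stage $k$ has $O(k^2)$ ancestors. So w.o.p. $u_i\le k\ell$, and then $s_i\le k\ell-2\beta k^{1.008}$. Summing the negligible failure probabilities over $k\ge k_1$ completes the proof. ■

**Proposition 1** *If all initial individuals lie in $\Omega$, then with probability $1-O(k_1^{-0.03})$ all members of the ES converge to a point $\bar x$ with $\bar x_1\ge a/2$.*

**Proof.** Consider a run of the ideal process on which the conclusions of Lemmas 3–6 hold. In the coordinates other than $2$, the steps of all births have a finite sum, which is small for large $k_1$. Also $y\to0$. So the members converge to one point, and at all times $|x_1-a|\le a/2$ and $|x_i|\le1/2$ for $i\ge3$. The first coordinates of the members in stage $k$ differ by at most $Ck\exp(-k^{1.008})$.

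We couple the successive distinct populations of the ES with those of the ideal process. Suppose that they agree at some point in stage $k$, and that labels in the same comb differ by at least $e^{-k\ell^4}$. Call the outcome of a trial *exceptional* if one of the following holds:

- it moves $x_1$ by more than $\exp(-k^{1.008})$, or some $x_i$ with $i\ge3$ by more than $1/2$;
- it lands in a collar of stage $k$ or later;
- it lands in the comb of some member, with a label within $e^{-k\ell^4}$ of that member's label.

These events have weights at most $e^{-ck^2}$, $Cp^2/\sigma_{\min}$ and $Ce^{-k\ell^4}$, apart from the smoothing error. Including that error, the total is $O(e^{-k\ell^4/2})$, which is negligible relative to the intended weight.

For the members and for an offspring that is not exceptional, the $\psi$ terms in (4) vanish and $\chi(jx_1)=1$ for all $j\ge k$. Their values of $x_1^2$ differ by at most $\exp(-k^{1.007})$. Distinct levels in stage $k$ differ by at least $\eta_ke^{-2k\ell^4}$, which is much larger, and all later levels are below $\eta_k/2$. Consequently $f$ and the ideal ranking identify the same worst member. They also agree on whether an offspring in a well of stage $k$ or later beats that member.

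Outside these wells and $F_k$, an offspring that is not exceptional has $f-x_1^2>4\eta_k$. Every member has $f-x_1^2\le3\eta_k$, so this offspring is rejected. Apart from exceptional outcomes, we conclude that

$$\text{intended}\ \subset\ \text{better than the worst member}\ \subset\ \text{admissible}.$$

By regularity, a trial conditioned to beat the worst member differs negligibly in total variation from an ideal birth.

The admissible values of $y$ have total length $O(V_k)$, and $\sigma\ge e^{-k\ell^2}$. So each offspring beats the worst member with probability at most $e^{-k}$. Given that a generation changes the population, w.o.p. it therefore contains exactly one such offspring. Under either rule for choosing parents, the law of this offspring and its parent is within $O(e^{-k})$ of the conditioned trial. A change occurs after finitely many generations almost surely, since the intended weight is positive.

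The two processes can thus be coupled to agree w.o.p. at the next change, with the labels still separated. Summing over the $O(k)$ births of each stage $k\ge k_1$ proves the proposition. ■

**Proof of Theorem 1.** The properties of $f$ are given by Lemma 1, which also shows that the limit in Proposition 1 is not stationary. Part (a) follows by taking $a=1$ and $k_1$ large.

For (b), every initial value of $f$ is positive. Choose $a>0$ so that $2a^2$ is smaller than all of these values. For large $k_1$, every individual in $\Omega$ is then better than every initial member, and the probability in Proposition 1 is at least $1/2$. An offspring $(x',s')$ has a positive density everywhere. With positive probability, all offspring in the first $\mu$ generations therefore lie in $\Omega$. The population then lies in $\Omega$, and Proposition 1 applies. ■

## 4 One Step Length per Individual

Now let $\tau=0$, and suppose that each initial individual has equal step lengths in all coordinates. Every later individual then has a single step length, which we denote by $\sigma$. This corresponds to fixing the basis matrix in pattern search.

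**Theorem 2** *For all $n\ge1$, $\mu\ge1$ and $\tau'>0$ there is a $\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$, let $f$ be continuously differentiable, and suppose that the set $\Lambda$ of points no worse than the worst initial member is compact. Then the algorithm in Figure 1, with a single step length per individual, satisfies (2).*

**Proof.** Fix $\epsilon>0$, and let $\mathcal E$ be the event that $\|\nabla f(x_t^*)\|\ge\epsilon$ for all large $t$. It suffices to show that $P(\mathcal E)=0$.

We first show that the step lengths tend to zero on $\mathcal E$. The best points have a nonstationary limit point, so there is a ball $O\subset\Lambda$ with rational center and radius on which $f<\lim f(x_t^*)$. No offspring ever lands in $O$. By the conditional Borel–Cantelli lemma, applied to each of the countably many balls, the conditional probabilities of landing in $O$ almost surely have a finite sum.

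For $\delta>0$, a normal density with center in $\Lambda$ and standard deviation at least $\delta$ varies over $\Lambda$ by a bounded factor. Hence the conditional probabilities of an offspring in $\Lambda$ with $\sigma'\ge\delta$ also have a finite sum, and only finitely many such offspring occur. No individual survives forever, since it would contribute a fixed positive amount to each term of the first sum. Thus the largest step length in the population tends to zero almost surely on $\mathcal E$.

We next show that small step lengths grow. Let $\omega(x)=\max(\|\nabla f(x)\|,\epsilon)$, and let $a_t$ be the least value of $\sigma\omega(x)$ in generation $t$. Let $K=(\log\lambda)^2$, and let $e$ be the unit steepest descent direction at $x_t^*$ (any unit vector if the gradient vanishes). Call an offspring *good* if its parent is $x_t^*$ and

$$K\le\exp(\tau'N_0)\le2K,\qquad\|Z\|\le2,\qquad\langle Z,e\rangle\ge1.$$

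Call a generation good if it has at least $\mu$ good offspring and all of its offspring have $\|Z\|\le\log\lambda$. The number of good offspring is binomial with mean $\lambda^{1-o(1)}$. For large $\lambda$, a generation is therefore good with probability at least $1-1/\lambda$.

Fix $M\ge\log\lambda$, and consider a late generation on $\mathcal E$. By uniform continuity, $\omega$ varies by a factor of at most two along the step of any surviving offspring with $\|Z\|\le M$. Also, each good offspring has value at most $f(x_t^*)-Ka_t/2$. In a good generation, every survivor $(x',\sigma')$ is thus an offspring that improves on its own parent by at least $Ka_t/2$. By the mean value theorem, this improvement is at most $2\sigma'\omega(x')\log\lambda$. Hence $a_{t+1}\ge a_t(\log\lambda)/4$.

For large $\lambda$ and all late $t$, it follows that

$$\log\frac{a_{t+1}}{a_t}\ \ge\ \mathbf 1_{\text{good}}-\mathbf 1_{\text{not good}}\big(1+\tau'\max|N_0|\big)-C_f\,\mathbf 1_{\{\max\|Z\|>M\}},$$

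where the maxima are over the offspring and $C_f=\log(\max_\Lambda\omega/\epsilon)$. By rotational invariance, the right-hand sides are independent and identically distributed. By the Cauchy–Schwarz inequality, the second term has mean $O(\sqrt{(\log\lambda)/\lambda})$. Choose $\lambda_0$, independently of $f$, so that the first two terms have total mean at least $1/2$. Then choose $M$ so that the last term has mean less than $1/4$ in absolute value.

The law of large numbers now gives $a_t\to\infty$ almost surely on $\mathcal E$. Since the step lengths tend to zero there, $P(\mathcal E)=0$. ■

## 5 Discussion

Theorem 1 shows that the step length control in evolutionary pattern search supplies a guarantee that classical self-adaptation lacks. Elitism, mutations with full support, and an unbiased update of the logarithmic step lengths do not together imply (2). No population size $\mu\ge2$, number of offspring, or choice of positive learning rates restores it. Theorem 2 shows that, for large $\lambda$, the difficulty lies in the freely adapted ratios between the step lengths.

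The example also applies to bound constrained problems. Proposition 1 with $a=1$ is unchanged if offspring outside $[-2,2]^n$ are discarded. The limit is an interior point with nonzero gradient, so it is not a Karush–Kuhn–Tucker point.

Theorem 1 is a worst-case result. The function depends on $\tau^2+\tau'^2$, its features are far below floating point resolution, and the probability in part (b) may be extremely small. It rules out a general convergence theorem for smooth functions, but we do not claim that its mechanism explains the experiments in [15]. Several questions remain open:

- The proof needs a second member to set the survival threshold, so it does not cover $\mu=1$. It also does not cover crossover, tournament selection, non-elitist selection or Cauchy mutations.
- The function (4) is neither convex nor analytic. Either assumption might be enough to give (2) with one step length per coordinate.
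- Theorem 2 requires many offspring. We do not know whether it holds for all $\mu$ and $\lambda$.

## References

[1] C. Audet. Convergence results for generalized pattern search algorithms are tight. *Optimization and Engineering*, 5:101–122, 2004.

[2] A. Auger. Convergence results for the $(1,\lambda)$-SA-ES using the theory of $\varphi$-irreducible Markov chains. *Theoretical Computer Science*, 334:35–69, 2005.

[3] T. Bäck and H.-P. Schwefel. An overview of evolutionary algorithms for parameter optimization. *Evolutionary Computation*, 1(1):1–23, 1993.

[4] L. Breiman. First exit times from a square root boundary. In *Proc. Fifth Berkeley Symposium on Mathematical Statistics and Probability*, volume 2, part 2, pages 9–16, 1967.

[5] Y.-H. Dai. Convergence properties of the BFGS algorithm. *SIAM J. Optimization*, 13(3):693–701, 2002.

[6] Y. Diouane, S. Gratton, and L. N. Vicente. Globally convergent evolution strategies. *Mathematical Programming*, 152:467–490, 2015.

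[7] A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

[8] T. Glasmachers. Global convergence of the (1+1) evolution strategy to a critical point. *Evolutionary Computation*, 28(1):27–53, 2020.

[9] M. R. Glickman and K. Sycara. Reasons for premature convergence of self-adapting mutation rates. In *Proc. Congress on Evolutionary Computation*, 2000.

[10] N. Hansen. An analysis of mutative $\sigma$-self-adaptation on linear fitness functions. *Evolutionary Computation*, 14(3):255–275, 2006.

[11] W. E. Hart. A convergence analysis of unconstrained and bound constrained evolutionary pattern search. Sandia National Laboratories, 1999. Also *Evolutionary Computation*, 9(1):1–23, 2001.

[12] W. E. Hart and J. M. DeLaurentis. Convergence of a discretized self-adaptive evolutionary algorithm on multi-dimensional problems. Sandia National Laboratories, 2003.

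[13] X. He. On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization. arXiv:2612.24510, 2026.

[14] C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.

[15] K.-H. Liang, X. Yao, and C. S. Newton. Adapting self-adaptive parameters in evolutionary algorithms. *Applied Intelligence*, 15(3):171–180, 2001.

[16] K. I. M. McKinnon. Convergence of the Nelder–Mead simplex method to a nonstationary point. *SIAM J. Optimization*, 9(1):148–158, 1998.

[17] P. A. P. Moran. Random processes in genetics. *Proc. Cambridge Philosophical Society*, 54:60–71, 1958.

[18] G. Rudolph. Self-adaptive mutations may lead to premature convergence. *IEEE Trans. Evolutionary Computation*, 5(4):410–414, 2001.

[19] H.-P. Schwefel. *Evolution and Optimum Seeking*. John Wiley & Sons, New York, 1995.

[20] V. Torczon. On the convergence of pattern search algorithms. *SIAM J. Optimization*, 7(1):1–25, 1997.
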